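# An exact bandwidth threshold for the pathwise superiority of the Nadaraya estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\lambda_n^*$ be the least bandwidth at which Nadaraya's kernel estimator of a distribution function $F$ fails to be strictly closer to $F$, in Kolmogorov distance, than the empirical distribution function of the same sample. Suppose that the kernel is a compactly supported, Riemann integrable probability density with mean zero. Suppose also that $F$ has a finite moment of some positive order and a density $f\in C^1(\mathbb R)$ with $f'^2/f$ bounded. We prove that $\liminf n(\log\log n)(\lambda_n^*)^3$ almost surely equals an explicit constant involving the first zero of the Airy function. The proof rests on a law of the iterated logarithm for the flatness of the empirical process at its peak.

*Key words and phrases:* kernel distribution function estimator, Kolmogorov distance, law of the iterated logarithm, Kiefer process, Brownian excursion area.

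## 1. Introduction

Let $X_1,X_2,\dots$ be independent with a continuous distribution function (d.f.) $F$, and let $F_n$ be the empirical d.f. of the first $n$ observations. Given a probability density $k$ and a bandwidth $\lambda>0$, the estimator of Nadaraya [14] is

$$\hat F_{n,\lambda}(x)=\int F_n(x-\lambda u)k(u)\,du. \tag{1.1}$$

We write $\|\cdot\|$ for the supremum norm. Comparisons of (1.1) with $F_n$ have mainly been of two kinds.

(i) (Deficiency.) For smooth $F$, smoothing lowers the mean squared error at second order, and the best bandwidth is typically of order $n^{-1/3}$; see Azzalini [3], Reiss [16], Falk [6] and Jones [10]. These results concern averages over samples.

(ii) (Strong laws.) Winter [18] proved the Chung–Smirnov property for smoothed empirical d.f.'s. Ralescu [15] studied the persistence of the laws of Finkelstein and Kiefer under smoothing, prompted by the question of when the smooth estimators really improve on the classical ones. Later, Giné and Nickl [7] gave an exponential inequality for $\|\hat F_{n,\lambda}-F_n\|$, and Mason and Swanepoel [13] obtained limit laws uniform in the bandwidth. Negative results are due to Hjort and Walker [8] and Zieliński [19].

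The strong laws show that, for small bandwidths, the errors $\|\hat F_{n,\lambda}-F\|$ and $\|F_n-F\|$ are close along almost every sequence of observations. They do not say which is smaller. We therefore ask: *for which bandwidths is the Nadaraya estimator, with probability one, strictly closer to $F$ than $F_n$ for all large $n$?* We know of no earlier treatment of this question. Put

$$\lambda_n^*=\inf\{\lambda>0:\ \|\hat F_{n,\lambda}-F\|\ge\|F_n-F\|\},$$

and let $-a=-2.3381\ldots$ be the first zero of the Airy function. For compactly supported kernels with mean zero and smooth densities $f$ (Conditions 3.1 and 3.2 below), we show that

$$\liminf_{n\to\infty}\ n\log\log n\,(\lambda_n^*)^3=\frac{8a^3}{81}\cdot\frac{\left(\int k^{2/3}\right)^3}{\left(\int u^2k(u)\,du\right)^2\,\sup (f'^2/f)}\qquad\text{a.s.} \tag{1.2}$$

Thus all bandwidths below a threshold of order $(n\log\log n)^{-1/3}$ eventually win, simultaneously. The classical choice $\lambda_n\sim Cn^{-1/3}$ loses infinitely often.

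The mechanism is as follows. Averaging over a window of width $\lambda$ lowers the peak of a Brownian path by an amount of order $\sqrt\lambda$. This is analogous to the effect of discretization found by Asmussen, Glynn and Pitman [2]. The bias can overcome this gain when the peak is unusually flat, and flatness is governed by the lower tail of the Brownian excursion area. One must also count the opportunities for a flat peak. While $n$ doubles, the peak moves often enough to provide $(\log n)^{2+o(1)}$ of them, and this exponent enters the constant in (1.2).

Section 2 proves the flatness law, which is distribution free. Section 3 deduces (1.2). Section 4 treats data-driven bandwidths, quantiles and the choice of kernel, and finds the exact lower envelope of the gain for densities bounded away from zero on a compact support.

## 2. Flatness of the empirical process at its peak

Throughout, $\ell_n=\log\log n$, the letter $C$ denotes positive constants that may change, and $N$ runs through the powers of 2. Let $Z_n=\sqrt n(F_n-F)$, and let $\alpha_n$ be the uniform empirical process of $F(X_1),\dots,F(X_n)$. Almost surely $Z_n=\alpha_n\circ F$ and $\|Z_n\|=\|\alpha_n\|$. We extend $\alpha_n$, and Brownian bridges on $[0,1]$, to the line with period 1.

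A *weight* is a step function $g\ge0$ that vanishes outside $[-2,2]$ and has $\int g>0$. For a sign $\sigma=\pm1$ define

$$I(g)=\frac{2a^3}{27}\Big(\int g^{2/3}\Big)^3,\qquad \Gamma_n^\sigma(t,w;g)=\frac1{\sqrt w}\int g(v)\{\|\alpha_n\|-\sigma\alpha_n(t+wv)\}\,dv.$$

A small value of $\Gamma_n^\sigma$ means that $\sigma\alpha_n$ has a flat peak near $t$ on the scale $w$.

**Theorem 2.1.** *Let $g$ be a weight and $\delta>0$. Let $\mathcal C_N$ be nonrandom finite sets of pairs $(t,w)$ with $N^{-1+\delta}\le w\le1/100$, and put $s_N=\sum_{(t,w)\in\mathcal C_N}w$.*

(a) *If $s_N\le(\log N)^{q+o(1)}$ with $q\ge0$, then*

$$\liminf_{N\to\infty}\ \min_{N\le n\le2N}\ \min_{\sigma,\ (t,w)\in\mathcal C_N}\sqrt{\ell_n}\,\Gamma_n^\sigma(t,w;g)\ge\sqrt{I(g)/(3+q)}\qquad\text{a.s.}$$

(b) *If $s_N=O(N^{-\delta})$, then almost surely for all large $N$ we have $\|\alpha_n\|-|\alpha_n(s)|\ge\sqrt w/2$ whenever $N\le n\le2N$, $(t,w)\in\mathcal C_N$ and $|s-t|\le3w$.*

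(c) *Let $w_n$ be regularly varying with index in $(-1,0)$, and let $T\subset(0,1)$ be a nondegenerate compact interval. Fix a sign $\sigma$, and numbers $r>0$ and $\zeta>\sqrt{I(g)/3}$. Almost surely, for infinitely many $n$ there are $t\in T$ and $w$ with $|w/w_n-1|\le r$ such that $\Gamma_n^\sigma(t,w;g)\le\zeta/\sqrt{\ell_n}$.*

We use two known results. By Komlós, Major and Tusnády [11], we may assume that there is a Kiefer process $K$ such that the Brownian bridges $B_n=n^{-1/2}K(\cdot,n)$ satisfy

$$\|\alpha_n-B_n\|=O(n^{-1/2}\log^2n)\qquad\text{a.s.} \tag{2.1}$$

Next, the standard Brownian excursion is the norm of a three-dimensional Brownian bridge, and its area $\mathcal A$ satisfies

$$\log P(\mathcal A\le\varepsilon)\sim-\frac{2a^3}{27\varepsilon^2}\qquad\text{as }\varepsilon\downarrow0. \tag{2.2}$$

This goes back to Darling [5] and Louchard [12]; see Janson [9, formula (94)].

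Three lemmas precede the proof. For a continuous function $V$, let $V^*$ and $\operatorname{osc}V$ be its maximum and its oscillation on $[-3,3]$, and put $\Psi(V)=\int g\,(V^*-V)$. We write $P_W$ and $E_W$ when $V$ is a Brownian motion. Let $P_{z,z'}$ be the law of the Brownian bridge $R$ from $z$ to $z'$ over $[-3,3]$, and set

$$A_\varepsilon=\Big\{R>0\text{ on }[-3,3],\ \int gR\le\varepsilon\Big\}.$$

**Lemma 2.1.** *Fix $M\ge1$. As $\varepsilon\downarrow0$, both*

$$\sup_{z,z'>0}P_{z,z'}(A_\varepsilon)\qquad\text{and}\qquad\inf_{1\le z,z'\le M}P_{z,z'}(A_\varepsilon)$$

*equal $\exp\{-(I(g)+o(1))\varepsilon^{-2}\}$. Moreover, $P_W(\Psi\le\varepsilon)\le\exp\{-(I(g)+o(1))\varepsilon^{-2}\}$.*

*Proof.* Partition $[-3,3]$, with $\pm2$ among the nodes, into intervals of lengths $l_j$ on which $g=g_j$. Given positivity and the values at the nodes, the pieces of $R$ are independent three-dimensional Bessel bridges. Each can be written $|\beta_j+\gamma_j|$. Here $\beta_j$ is a Brownian bridge from 0 to 0 in $\mathbb R^3$, and $\gamma_j$ is an independent affine path whose endpoints have the prescribed norms.

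The variable $\Sigma=\sum g_j\int|\beta_j|$ has the law of $\sum c_j\mathcal A_j$, where $c_j=g_jl_j^{3/2}$ and the $\mathcal A_j$ are independent copies of $\mathcal A$. Omitting the terms with $c_j=0$, we obtain from (2.2)

$$-\varepsilon^2\log P(\Sigma\le\varepsilon)\to\frac{2a^3}{27}\min\Big\{\sum\frac{c_j^2}{e_j^2}:\ e_j>0,\ \sum e_j=1\Big\}=I(g).$$

For one inequality, use the event that $c_j\mathcal A_j\le e_j\varepsilon$ for all $j$. For the other, cover the simplex by finitely many boxes of small mesh.

By Anderson's inequality [1], translation cannot increase the centered Gaussian measure of a symmetric convex set. Hence $P_{z,z'}(A_\varepsilon)\le P(\Sigma\le\varepsilon)$.

Conversely, a bridge of length $l$ between $y,y'>0$ stays positive with probability $1-e^{-2yy'/l}$. Thus, uniformly in $z,z'\in[1,M]$, with probability at least $\varepsilon^C$ the path $R$ is positive and lies in $[\varepsilon^2,2\varepsilon^2]$ at all interior nodes. In that case $\int gR\le\Sigma+2\varepsilon^2\int g$. This proves the first assertion.

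For the second, take $V(-3)=0$ and put $\varepsilon'=\varepsilon+\varepsilon^2\int g$. If $\Psi(V)\le\varepsilon$, then $z-V\in A_{\varepsilon'}$ for every $z\in(V^*,V^*+\varepsilon^2)$. Integration over $0<z<2\varepsilon^{-2}$ gives

$$P_W(\Psi\le\varepsilon)\le2\varepsilon^{-4}\sup_{z,z'>0}P_{z,z'}(A_{\varepsilon'})+P_W(V^*>\varepsilon^{-2}).$$

The last term is at most $\exp(-\varepsilon^{-4}/12)$. ∎

For a Brownian bridge $B$, a point $t$ and $0<w\le1/100$, put

$$V(v)=w^{-1/2}\{B(t+wv)-B(t)\},\qquad|v|\le1/(4w). \tag{2.3}$$

The periodic bridge has stationary increments, and (2.3) involves an interval of length $1/2$. Hence the law of $V$ has density at most $\sqrt2$ with respect to that of a two-sided Brownian motion. Under the latter law, the restriction of $V$ to $[-3,3]$ and the two *outer pieces*

$$W(u)=V(\pm(3+u))-V(\pm3),\qquad0\le u\le U=1/(4w)-3,$$

are independent. Note that $U\ge1/(9w)$.

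**Lemma 2.2.** *Let $e^{-L}\le w\le1/100$, and let the event $H$ depend only on the restriction of $V$ to $[-3,3]$. Then, with an absolute constant $C$,*

$$P\Big(H;\ V(v)\le V^*+2+L^{-1}\sqrt{1+|v|}\ \text{ for all }|v|\le\tfrac1{4w}\Big)\le Cw\,E_W[(\operatorname{osc}V+3)^2;H].$$

*Proof.* Pass to Brownian motion, condition on the central piece, and put $b=\operatorname{osc}V+3$. Each outer piece must satisfy $W\le b+\varphi$ on $[0,U]$, where $\varphi(u)=(\sqrt{4+u}-2)/L$.

We have $\int_0^U\varphi'^2\le1/(4L)$, so the Cameron–Martin density of the shift by $\varphi$ has $L$-th moment norm at most $e^{1/8}$. Also $P(\max_{[0,U]}W\le b)\le3b\sqrt w$. By Hölder's inequality and $w^{-1/L}\le e$,

$$P(W\le b+\varphi)\le e^{1/8}(3b\sqrt w)^{1-1/L}\le Cb\sqrt w.$$

Multiply the bounds for the two outer pieces and integrate. ∎

The next lemma shows that a slight perturbation of the bridge displaces its maximum. It uses the classical exponent for planar Brownian motion in a wedge (Spitzer [17]).

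**Lemma 2.3.** *Let $B'=B\cos\vartheta+B''\sin\vartheta$, where $B,B''$ are independent Brownian bridges and $0<\vartheta\le\pi/2$. Let $4^{-m}/6\le w\le1/100$. The probability that $B$ and $B'$ both attain their maxima in $[t-3w,t+3w]$, and both oscillate there by at most $m\sqrt w$, is at most $Cm^8w^{1+\vartheta/\pi}$. The constant $C$ is absolute.*

*Proof.* At the cost of a factor 2, replace $B$ and $B''$ by Brownian motions. On each side, the outer pieces of $B$ and $B'$ must both stay below $m$ up to time $U$. Equivalently, a standard planar Brownian motion stays in a wedge of angle $\pi-\vartheta$ whose apex is within $2m$ of the starting point.

Put $\nu=\pi/(\pi-\vartheta)\in[1+\vartheta/\pi,2]$ and $\varrho=\sqrt U/m$. The map $z\mapsto z^\nu$ sends the wedge to a half-plane. Hence the probability of reaching distance $\varrho$ from the apex before leaving the wedge is at most $C(2m/\varrho)^\nu\le Cm^4w^{\nu/2}$. The probability of staying within distance $\varrho$ up to time $U$ is at most $Ce^{-m^2/C}\le Cw$. The two sides are independent, which gives the bound $Cm^8w^\nu$. ∎

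*Proof of Theorem 2.1.* By (2.1), the error in replacing $\alpha_n$ by $B_n$, even after division by $\sqrt w$, is at most a negative power of $n$. We therefore work with $B_n$ and, by symmetry, take $\sigma=1$.

**Parts (a) and (b).** We use a first-entrance argument of the kind familiar from the study of exceptional times (compare [4]). Put $L=\log N$, $\ell=\log L$ and $\varepsilon=\zeta/\sqrt\ell$, with $\zeta>0$ fixed. Call $(t,w)$ *high* at time $n$ if

$$\max B_n-\max_{|s-t|\le3w}B_n(s)\le\sqrt w.$$

Call it *flat* if the process (2.3) formed from $B_n$ has $\Psi\le\varepsilon$. For large $N$, the inequality $\Gamma_n^{1}(t,w;g)\le\varepsilon$ implies both properties.

Split the integers of $[N,2N]$ into at most $2(L\ell)^2$ blocks $[n_1,n_2]$ with $n_2-n_1\le N/(L\ell)^2$. In a given block, let $\tau$ be the first time, if any, at which some pair of $\mathcal C_N$ is high and flat. Let $(t,w)$ be the first such pair in a fixed ordering, and put

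$$V_n(v)=(n_2w)^{-1/2}\{K(t+wv,n)-K(t,n)\}.$$

Since $\tau\le n_2$, we have $V_\tau\le V_\tau^*+1$ and $\Psi(V_\tau)\le\varepsilon$.

Given the past at time $\tau$, the difference $V_{n_2}-V_\tau$ is a copy of (2.3) multiplied by a number not exceeding $1/(L\ell)$. A union bound over the $O(L)$ dyadic ranges of $|v|$ shows that (2.3) satisfies $|V(v)|\le\ell\sqrt{1+|v|}$ throughout, except with probability at most $CLe^{-\ell^2/C}\to0$. Thus, with conditional probability at least $1/2$,

$$V_{n_2}(v)\le V_{n_2}^*+2+L^{-1}\sqrt{1+|v|}\quad\text{for }|v|\le\tfrac1{4w},\qquad\Psi(V_{n_2})\le\varepsilon+C/L.$$

Apply Lemma 2.2 at time $n_2$ and sum over the pairs and the blocks. The probability that some pair is high and flat at some $n\in[N,2N]$ is at most

$$C(L\ell)^2s_N\,E_W[(\operatorname{osc}V+3)^2;\ \Psi\le\varepsilon+C/L]\le s_NL^{2-I(g)/\zeta^2+o(1)}.$$

In the last step we separated the event $\{\operatorname{osc}V>\ell\}$ and used Lemma 2.1. Under the hypothesis of (a), this bound is summable over the powers of 2 if $I(g)/\zeta^2>3+q$. The Borel–Cantelli lemma gives (a).

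If flatness is dropped, the same argument bounds the probability that some pair is high by $C(L\ell)^2s_N$. This gives (b).

**Part (c).** The event in question is invariant under finite permutations of the observations. By the Hewitt–Savage law, it suffices to show that it has positive probability.

*Step 1: the sample sizes.* Choose $0<\zeta'<\zeta$ and $0<\eta<1/3$ with $I(g)/\zeta'^2<3-3\eta$. Put $\omega_d=2^{-d}/6$ and $N_d=\min\{n:w_n\le\omega_d\}$. By regular variation, $w_{N_d}\sim\omega_d$, and $N_{d+1}/N_d$ has a finite limit greater than 2. For large $m$ let

$$\mathcal N_m=\big\{\lfloor N_d(1+jm^{\eta-2})\rfloor:\ m\le d<2m,\ 1\le j\le m^{2-2\eta}\big\}.$$

Then $|\mathcal N_m|\sim m^{3-2\eta}$. Write $d(n)$ for the index $d$ belonging to $n\in\mathcal N_m$. Uniformly in such $n$, we have $\omega_{d(n)}\sim w_n$ and $\ell_n\sim\log m$. For $n<n'$ in $\mathcal N_m$,

$$d(n)\le d(n'),\qquad1-n/n'\ge\tfrac12m^{\eta-2}. \tag{2.4}$$

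A *cell of level $d$* is an interval $[i2^{-d},(i+1)2^{-d}]\subset[0,1]$. Let $\Omega_m$ be the event that, for all $n\in\mathcal N_m$ and $m\le d<2m$, the bridge $B_n$ oscillates by at most $m\sqrt{\omega_d}$ on every cell of level $d$. A union bound gives $P(\Omega_m^c)\le Ce^{-m^2/C}$.

*Step 2: a cell near the top.* Fix $n\in\mathcal N_m$ and put $w=\omega_{d(n)}$. For a cell $Q=[t-3w,t+3w]$ of level $d(n)$, let $e_n(Q)$ be the smaller of the values of $B_n$ at its two endpoints. Let $G_{n,Q}$ be the event that

- $Q$ is the leftmost cell of its level that maximizes $e_n$;
- $Q\subset T$ and $e_n(Q)\ge2$;
- $-1\le B_n\le e_n(Q)+M\sqrt w$ outside the interior of $Q$.

We claim that $M$ and $c_0>0$ can be fixed so that, for large $m$,

$$\sum_QP(G_{n,Q})\ge c_0. \tag{2.5}$$

Let $2c_0>0$ be the probability that a Brownian bridge exceeds $-1$ everywhere, is less than 2 outside $T$, and has maximum greater than 3. Sum Lemma 2.2 over the $1/(6w)$ cells. It shows that the maximum lies in a cell of oscillation greater than $M\sqrt w$ with probability at most

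$$CE_W[(\operatorname{osc}V+3)^2;\ \operatorname{osc}V>M].$$

Choose $M$ to make this at most $c_0$. Outside that event, $\max_Qe_n(Q)\ge\max B_n-M\sqrt w$, and (2.5) follows.

*Step 3: a flat peak in that cell.* Put $\varepsilon=\zeta'/\sqrt{\log m}$, $p=m^{-3+3\eta}$ and

$$R(v)=M+1+w^{-1/2}\{e_n(Q)-B_n(t+wv)\},\qquad|v|\le3.$$

Condition on $K(s,\cdot)$ for all $s$ outside the interior of $Q$. This determines $G_{n,Q}$, and $R$ is then a Brownian bridge between its endpoint values. On $G_{n,Q}$ these values lie in $[1,M+1]$. By Lemma 2.1, the probability $\pi_{n,Q}=P_{R(-3),R(3)}(A_\varepsilon)$ is at least $p$ on $G_{n,Q}$ for large $m$.

Take independent uniform variables $\xi_n$ on $[0,1]$, independent of $K$, and define

$$H_{n,Q}=\{R\in A_\varepsilon,\ \xi_n\pi_{n,Q}\le p\},\qquad E_n=\bigcup_Q(G_{n,Q}\cap H_{n,Q}).$$

The conditional probability of $H_{n,Q}$ is $\min(\pi_{n,Q},p)$. The events $G_{n,Q}$ are disjoint, so

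$$c_0p\le P(E_n)\le p. \tag{2.6}$$

On $G_{n,Q}\cap H_{n,Q}$ we have $\min R\le\varepsilon/\int g<1$, so $B_n$ attains its maximum in $Q$. If $\Omega_m$ also occurs, then $B_n>0$ on $Q$, and hence $\|B_n\|\le e_n(Q)+(M+1)\sqrt w$. In that case

$$\Gamma_n^1(t,w;g)\le\int gR\le\varepsilon. \tag{2.7}$$

*Step 4: the second moment.* Let $n<n'$ belong to $\mathcal N_m$. Suppose that $E_n\cap E_{n'}$ occurs, with cells $Q$ and $Q'$. Either their interiors are disjoint, or $Q'\subset Q$.

In the first case, condition on $K(s,\cdot)$ for $s$ outside both interiors. The events $H_{n,Q}$ and $H_{n',Q'}$ are then independent, and each has probability at most $p$. Furthermore, $G_{n,Q}\cap G_{n',Q'}$ implies the following event: $Q$ is the leftmost maximizer of $e_n$, and $Q'$ is the leftmost maximizer of $e_{n'}$ among the cells of level $d(n')$ not contained in $Q$. This event is determined by the conditioning, and different pairs $(Q,Q')$ give disjoint events. The first case therefore has total probability at most $p^2$.

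In the second case, both $B_n$ and $B_{n'}$ attain their maxima in $Q$. These bridges are as in Lemma 2.3, with $\cos\vartheta=\sqrt{n/n'}$, so $\vartheta\ge m^{\eta/2-1}/2$ by (2.4). Summing that lemma over $Q$, we bound the probability of the second case by

$$P(\Omega_m^c)+Cm^82^{-m\vartheta/\pi}\le C\exp(-m^{\eta/2}/C).$$

Let $Y_m=\sum_{n\in\mathcal N_m}\mathbf 1_{E_n}$ and $y_m=p|\mathcal N_m|\sim m^\eta$. By (2.6) and the last two estimates,

$$EY_m\ge c_0y_m,\qquad EY_m^2\le y_m+y_m^2+o(1).$$

The Cauchy–Schwarz inequality yields $\liminf_mP(\{Y_m>0\}\cap\Omega_m)\ge c_0^2$. With probability at least $c_0^2$, therefore, (2.7) holds for some $n\in\mathcal N_m$ for infinitely many $m$. Since $\zeta'<\zeta$, this and (2.1) prove (c). ∎

**Remark 1.** The number 3 in the theorem is $1+2$. The 1 comes from summing over dyadic blocks of sample sizes, as in the ordinary law of the iterated logarithm. The 2 comes from the motion of the peak within a block, which Lemma 2.2 bounds from above and Lemma 2.3 from below.

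## 3. The main result

We now impose the following assumptions.

**Condition 3.1.** *The kernel $k$ is a bounded, Riemann integrable probability density that vanishes outside $[-1,1]$, and $\int uk(u)\,du=0$.*

**Condition 3.2.** *The d.f. $F$ has a density $f\in C^1(\mathbb R)$ with*

$$\Lambda^2=\sup_{x:\,f(x)>0}\frac{f'(x)^2}{f(x)}<\infty,$$

*and $E|X_1|^\gamma<\infty$ for some $\gamma>0$.*

The constant $\Lambda$ is finite whenever $f''$ is bounded, because then $f'^2\le2\|f''\|f$. Thus the normal, logistic and Cauchy laws are covered, and $f$ is allowed to have zeros. Under Condition 3.2 the function $\sqrt f$ is Lipschitz, so $f$ and $f'$ are bounded. Put

$$\mu=\int u^2k(u)\,du,\qquad\kappa^2=\frac{I(k)}3=\frac{2a^3}{81}\Big(\int k^{2/3}\Big)^3,\qquad c^*=\frac{4\kappa^2}{\mu^2\Lambda^2}.$$

The number $c^*$ is the right side of (1.2).

**Theorem 3.1.** *Assume Conditions 3.1 and 3.2.*

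(a) *If $0<c<c^*$, then almost surely for all large $n$,*

$$\|\hat F_{n,\lambda}-F\|<\|F_n-F\|\qquad\text{for every }0<\lambda\le\big(c/(n\ell_n)\big)^{1/3}.$$

(b) *If $\lambda_n$ is nonrandom and regularly varying with negative index, and $\liminf n\ell_n\lambda_n^3>c^*$, then almost surely*

$$\|\hat F_{n,\lambda_n}-F\|>\|F_n-F\|\qquad\text{for infinitely many }n.$$

*In particular, $\liminf n\ell_n(\lambda_n^*)^3=c^*$ almost surely.*

We decompose the error as

$$\hat Z_{n,\lambda}=\sqrt n(\hat F_{n,\lambda}-F)=\tilde Z_{n,\lambda}+\sqrt n\,b_\lambda,$$

where $\tilde Z_{n,\lambda}(x)=\int Z_n(x-\lambda u)k(u)\,du$ and $b_\lambda=E\hat F_{n,\lambda}-F$. Two lemmas carry Theorem 2.1 over to $\tilde Z_{n,\lambda}$. They use Condition 3.1 and the existence of $f$, but not Condition 3.2.

**Lemma 3.1.** *For every $\eta>0$ there are $\rho>0$ and weights $g_\pm$ with $|I(g_\pm)-I(k)|<\eta$ having the following property. If*

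$$|F(x)-t|\le\rho w\qquad\text{and}\qquad|\lambda f(y)/w-1|\le\rho\ \text{ for }|y-x|\le\lambda, \tag{3.1}$$

*then for both signs $\sigma$,*

$$\sqrt w\,\Gamma_n^\sigma(t,w;g_-)\le\|Z_n\|-\sigma\tilde Z_{n,\lambda}(x)\le\sqrt w\,\Gamma_n^\sigma(t,w;g_+).$$

*Proof.* Let $\rho<1/2$. Define $v(u)=\{F(x-\lambda u)-t\}/w$ on $[-1,1]$ and extend it to the line with slope $-1$. Then $|v'(u)+1|\le\rho$ and $|v(u)+u|\le2\rho$. The middle expression in the lemma is the integral of the nonnegative function $\|\alpha_n\|-\sigma\alpha_n(t+wv)$ against the image density $k(u)/|v'(u)|$.

Partition $[-2,2]$ into intervals of length at most $\rho$. On each interval let

$$g_-=(1+\rho)^{-1}\inf k(-s),\qquad g_+=(1-\rho)^{-1}\sup k(-s),$$

where $s$ ranges over the points within $2\rho$ of that interval. The image density lies between $g_-$ and $g_+$. Since $k$ is bounded and almost everywhere continuous, $I(g_\pm)\to I(k)$ as $\rho\downarrow0$. ∎

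**Lemma 3.2.** *Suppose that $\sqrt f$ is bounded and Lipschitz on an interval $S$, which may be the whole line.*

(a) *Let $\delta>0$, and let $N^{-1+2\delta}\le h_N'\le h_N\le N^{-\delta}$ be nonrandom. Put $q=0$ if $h_N/h_N'$ is bounded, and $q=1$ otherwise. Almost surely,*

$$\|Z_n\|-|\tilde Z_{n,\lambda}(x)|\ge\Big(\kappa\sqrt{\tfrac3{3+q}}-o(1)\Big)\sqrt{\lambda f(x)/\ell_n},$$

*uniformly over $N\le n\le2N$, $h_N'\le\lambda\le h_N$, and $x$ with $f(x)\ge N^{-\delta}$ and $[x-2h_N,x+2h_N]\subset S$.*

(b) *Let $x_0$ be interior to $S$ with $f(x_0)>0$, and let $\lambda_n$ be regularly varying with index in $(-1,0)$. Fix a sign $\sigma$, a number $\zeta>\kappa$ and a neighborhood of $x_0$. Almost surely, for infinitely many $n$ this neighborhood contains a point $x$ with*

$$\|Z_n\|-\sigma\tilde Z_{n,\lambda_n}(x)\le\zeta\sqrt{\lambda_nf(x_0)/\ell_n}.$$

*Proof.* (a) Take $g_-$ and $\rho$ from Lemma 3.1. For the points $x$ in question,

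$$f(y)/f(x)=1+O(N^{-\delta/2})\qquad\text{if }|y-x|\le2h_N. \tag{3.2}$$

Round $\lambda$ up to the nearest number $h$ of the form $h_N(1+\rho/4)^{-j}$, $j\ge0$. Then round $x$ to the nearest point $x'$ of $(\rho h/4)\mathbb Z$. By (3.2), the pair $(t,w)=(F(x'),hf(x'))$ satisfies (3.1) for large $N$, and $w\ge(1-o(1))\lambda f(x)$.

Let $\mathcal C_N$ consist of all pairs obtained in this way. They satisfy $N^{-1+\delta/2}\le w\le1/100$ for large $N$. Each $w$ is at most $C\int_{x'}^{x'+\rho h/4}f$, so the pairs with a given $h$ contribute at most $C$ to $s_N$. There are $O((\log N)^q)$ values of $h$. Apply Theorem 2.1(a) to $g_-$ and let $\eta\downarrow0$ along a sequence.

(b) Choose $\zeta'\in(\kappa,\zeta)$ and then $g_+$ with $I(g_+)<3\zeta'^2$. Apply Theorem 2.1(c) with $\zeta'$, $w_n=\lambda_nf(x_0)$ and $T=F([x_0-r,x_0+r])$. Write the resulting point $t$ as $F(x)$ with $|x-x_0|\le r$. If $r$ is small, then (3.1) holds for large $n$ and $\zeta'\sqrt{1+r}\le\zeta$. Lemma 3.1 finishes the proof. ∎

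*Proof of Theorem 3.1.* Since $k$ has mean zero, Taylor's formula gives

$$\min_{|y-x|\le\lambda}f'(y)\le\frac{2b_\lambda(x)}{\mu\lambda^2}\le\max_{|y-x|\le\lambda}f'(y). \tag{3.3}$$

**(i) Below the threshold.** Put $\bar\lambda_n=(c/(n\ell_n))^{1/3}$, and let $N\le n\le2N$ and $0<\lambda\le\bar\lambda_n$. The function $\hat Z_{n,\lambda}$ is continuous and vanishes at infinity. It therefore suffices to show that, almost surely for large $N$,

$$|\hat Z_{n,\lambda}(x)|<\|Z_n\|\qquad\text{for all such }n,\lambda\text{ and all }x. \tag{3.4}$$

*Case 1: $f(x)\ge N^{-1/10}$ and $\lambda\ge N^{-3/5}$.* By (3.2), (3.3) and the definition of $c^*$,

$$\sqrt n\,|b_\lambda(x)|\le(\kappa+o(1))\Big(\frac{n\ell_n\lambda^3}{c^*}\Big)^{1/2}\sqrt{\lambda f(x)/\ell_n}.$$

We compare this with Lemma 3.2(a), taking $\delta=1/10$ and measuring both sides in units of $\sqrt{\lambda f(x)/\ell_n}$. On the range $\lambda\ge\bar\lambda_N/4$ we have $q=0$. The gain is at least $\kappa-o(1)$ and the bias is at most $\kappa\sqrt{c/c^*}+o(1)$. On the range $\lambda\le\bar\lambda_N/4$ we have $q=1$. The gain is at least $\kappa\sqrt3/2-o(1)$ and the bias is at most $\kappa/\sqrt{32}+o(1)$. On both ranges (3.4) follows.

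*Case 2: $f(x)\ge N^{-1/10}$ and $\lambda<N^{-3/5}$.* Here the gain is deterministic. Fix $\sigma$ and put

$$D=\|F_n-F\|,\qquad R(y)=D-\sigma\{F_n(y)-F(y)\}\ge0,\qquad w=\lambda f(x).$$

Let $r=\min(w,1/n)/(20\|k\|)$. Since $nF_n$ is integer valued, $R(y)\le r$ forces $D+\sigma F(y)\in n^{-1}\mathbb Z+[0,r]$.

If $u$ has density $k$, then by (3.2) the variable $F(x-\lambda u)$ has density at most $2\|k\|/w$, carried by an interval of length at most $3w$. So $R(x-\lambda u)\le r$ has probability at most $(2\|k\|/w)(3nw+2)r\le1/2$. Consequently

$$D-\sigma\{\hat F_{n,\lambda}(x)-F(x)\}=\int R(x-\lambda u)k(u)\,du-\sigma b_\lambda(x)\ge r/2-C\lambda^2.$$

This is positive for large $N$, because $n\lambda^2\le2N^{-1/5}$ and $\lambda^2/w\le N^{-1/2}$.

*Case 3: $f(x)<N^{-1/10}$.* For large $N$, the interval $[x-\lambda,x+\lambda]$ lies in $S_N=\{f\le2N^{-1/10}\}$. We cover $F(S_N)$ by intervals of length $w=N^{-1/3}$.

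By the moment assumption, the image of $\{|y|>N^{1/20}\}$ needs intervals of total length $O(N^{-\gamma/20}+w)$. Divide $[-N^{1/20},N^{1/20}]$ into $O(N^{3/10})$ pieces of length at most $N^{-1/4}$. Since $\sqrt f$ is Lipschitz, a piece meeting $S_N$ has probability at most $3N^{-7/20}\le w$. These pieces therefore need total length $O(N^{-1/30})$.

Theorem 2.1(b) now gives $\|Z_n\|-|Z_n(y)|\ge N^{-1/6}/2$ for all $y\in S_N$. Hence $\|Z_n\|-|\tilde Z_{n,\lambda}(x)|\ge N^{-1/6}/2$. On the other hand, $\sqrt n\,|b_\lambda(x)|\le C\sqrt n\,\bar\lambda_n^2=o(N^{-1/6})$. This completes the proof of (3.4) and of (a).

**(ii) Above the threshold.** The hypotheses of (b) force the index of $\lambda_n$ to lie in $[-1/3,0)$. Choose $c>c^*$ with $n\ell_n\lambda_n^3\ge c$ for large $n$. Since $\frac12\mu\Lambda\sqrt c>\kappa$, there are a point $x_0$ with $f(x_0)>0$, a sign $\sigma$ and a number $\zeta>\kappa$ such that

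$$\tfrac12\mu\sqrt c\,\sigma f'(y)>\zeta\sqrt{f(x_0)}\qquad\text{for all }y\text{ near }x_0.$$

By (3.3), for large $n$ and all $x$ in a fixed neighborhood of $x_0$,

$$\sigma\sqrt n\,b_{\lambda_n}(x)>\zeta\sqrt{\lambda_nf(x_0)/\ell_n}.$$

By Lemma 3.2(b), almost surely for infinitely many $n$ some such $x$ satisfies $\sigma\hat Z_{n,\lambda_n}(x)>\|Z_n\|$. This is (b).

The last assertion follows from (a) and from (b) with $\lambda_n=(c/(n\ell_n))^{1/3}$, on letting $c\to c^*$ from either side. ∎

## 4. Some consequences

In (i)–(iii) we assume Conditions 3.1 and 3.2.

**(i) Data-driven bandwidths.** Theorem 3.1(a) is uniform in $\lambda$. It therefore covers every random bandwidth $\hat\lambda_n>0$ with $\limsup n\ell_n\hat\lambda_n^3<c^*$ a.s. In particular, cap any selector, such as cross-validation, at a positive sequence that is $o((n\ell_n)^{-1/3})$. The resulting estimator requires no knowledge of $F$, and almost surely it beats $F_n$ for all large $n$. By Theorem 3.1(b), no nonrandom sequence $\lambda_n\sim Cn^{-1/3}$ has this property.

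**(ii) Kernel quantiles.** For any d.f. $H$, continuity of $F$ gives

$$\sup_{0<t<1}|F(H^{-1}(t))-t|=\|H-F\|.$$

One inequality holds because $H(x-)\le t\le H(x)$ at $x=H^{-1}(t)$. The other holds because $H^{-1}(t)\le x$ for $t<H(x)$ and $H^{-1}(t)>x$ for $t>H(x)$. Hence Theorem 3.1, with the same constant, also compares Nadaraya's quantiles with the sample quantiles when errors are measured uniformly on the probability scale.

**(iii) The choice of kernel.** For the uniform kernel, $c^*=16a^3/(9\Lambda^2)$. For standard normal data, $\Lambda^2=2/(e\sqrt{2\pi})$, and the threshold is then about $4.26\,(n\ell_n)^{-1/3}$.

If smoothing is measured by the standard deviation $\lambda\sqrt\mu$, the cube of the threshold is proportional to the scale-invariant ratio $(\int k^{2/3})^3/\sqrt\mu$. By Hölder's inequality,

$$\Big(\int k^{2/3}\Big)^3\le\Big(\int k(u)\Big(1+\frac{u^2}{3\mu}\Big)du\Big)^2\int\Big(1+\frac{u^2}{3\mu}\Big)^{-2}du=\frac{8\pi}{3\sqrt3}\sqrt\mu.$$

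Equality holds for Student's density with five degrees of freedom, so within Condition 3.1 the bound is approached by its rescaled truncations. The uniform kernel, which is optimal for mean squared error [10], has ratio $2\sqrt3\approx3.46$, against the supremum $8\pi/(3\sqrt3)\approx4.84$.

**(iv) The size of the gain.** For densities bounded away from zero on their support, as in [15, Section 3], the gain itself obeys an exact law.

**Corollary 4.1.** *Assume Condition 3.1. Let $F$ be carried by a compact interval $S$ on which its density is Lipschitz and has minimum $f_*>0$. If $\lambda_n$ is nonrandom and regularly varying with index in $(-1,0)$, then*

$$\liminf_{n\to\infty}\sqrt{\ell_n/\lambda_n}\,\big(\|Z_n\|-\|\tilde Z_{n,\lambda_n}\|\big)=\frac{\sqrt{2f_*}}9\Big(a\int k^{2/3}\Big)^{3/2}\qquad\text{a.s.}$$

*If the index lies in $(-1,-1/2)$, the same holds with $\hat Z_{n,\lambda_n}$ in place of $\tilde Z_{n,\lambda_n}$.*

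*Proof.* The right side is $\kappa\sqrt{f_*}$. Let $h_N'$ and $h_N$ be the minimum and maximum of $\lambda_n$ over $[N,2N]$; their ratio is bounded. Choose $\delta>0$ so small that $N^{-1+2\delta}\le h_N'\le h_N\le N^{-2\delta}$ for large $N$. For the second assertion, require also $\sqrt N\,h_N\le N^{-\delta}$.

Call $x$ *inner* if $[x-2h_N,x+2h_N]\subset S$. At inner points, Lemma 3.2(a) with $q=0$ gives the required lower bound. For every other $x$, all the values $F(x-\lambda_nu)$, $|u|\le1$, lie within $Ch_N$ of 0 or 1. Theorem 2.1(b), applied to the single pair $(0,N^{-\delta})$, gives

$$\|Z_n\|-|\tilde Z_{n,\lambda_n}(x)|\ge N^{-\delta/2}/2,$$

which is of larger order than $\sqrt{\lambda_n}$. The matching upper bound follows from Lemma 3.2(b) at interior points $x_0$ with $f(x_0)$ close to $f_*$.

Finally, suppose that the index is less than $-1/2$. At inner points, $\sqrt n\,|b_{\lambda_n}|=O(\sqrt n\,\lambda_n^2)=o(\sqrt{\lambda_n/\ell_n})$. At the other points, $\sqrt n\,|b_{\lambda_n}|=O(\sqrt n\,\lambda_n)=O(N^{-\delta})$. Thus the bias affects neither bound. ∎
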